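# On Non-Degradation in Multi-View Active Learning and the Depth of Nested Stars

Claude

*Autonomous unpublished manuscript*

## Abstract

The exponential label savings of multi-view active learning were proved under a *non-degradation* assumption: as labels accumulate, the two learners keep almost all the examples that both classified correctly. In this paper, we ask which hypothesis classes admit learners that guarantee this, and how many times an example must be lost otherwise. We introduce a combinatorial parameter, the *star depth* $\mathrm{sd}(\mathcal H)$, and prove that the least worst-case number of losses per example, over all PAC learners maintaining a pair of classifiers, is exactly $\lfloor \mathrm{sd}(\mathcal H)/2\rfloor$. A similar exact formula holds for a single classifier. When the depth is finite, the optimum is attained with error $\widetilde O(1/n)$, and a nearly logarithmic overhead can be unavoidable. When it is infinite, every passive learner with error $\widetilde O(1/n)$ loses some example $\Omega(\log n/\log\log n)$ times, even on noise-free i.i.d. data. With two different views, the losses can be bounded if and only if both depths are finite. Finally, we show that unions of $s$ intervals have depth $s$, while linear separators in the plane have infinite depth.

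## 1. Introduction

When labels are expensive, they are usually acquired in rounds, and the classifiers are retrained after each round. In the multi-view setting (Blum & Mitchell, 1998), *co-testing* spends its labels on the *contention points*, where the classifiers of the two views disagree (Muslea et al., 2006). This repairs the contention points, but retraining may damage examples that were already right.

Wang and Zhou (2008) proved that co-testing needs only $\widetilde O(\log\frac1\epsilon)$ labels under a variant of the expansion assumption of Balcan et al. (2005). Their proof assumes that this damage is small (their Eq. 2), on the grounds that the labels are noise-free and that PAC learners improve with more data. Wang and Zhou (2010) named a related assumption the *non-degradation condition* and verified it for classifiers that are constant on fixed clusters. The general bound they obtained without it is $\widetilde O(\frac1\epsilon)$. It is therefore natural to ask when non-degradation can be built into the learners.

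Several sufficient conditions are known. For intersection-closed classes, the error region of the Closure algorithm only shrinks (Helmbold et al., 1990; Hanneke, 2016). The disagreement region of the version space also only shrinks, and it becomes small when the *star number* is finite (Hanneke & Yang, 2015; Hanneke, 2016). Hanneke (2024) related the star number with a fixed center to intersection-closed classes, so the case of a single classifier with no losses is essentially understood. A finite mistake bound limits the number of times the whole classifier must change (Littlestone, 1988).

Other notions of monotonicity have also been studied. Bousquet et al. (2022) showed that the *expected error* of any learner can be made monotone, but this does not protect individual examples. Blum et al. (2021) showed that an attacker who knows the test point and inserts correctly labeled examples can defeat every learner for linear separators. Lost examples are called *negative flips* in practice (Yan et al., 2021), and inductive inference studies the related phenomenon of U-shaped learning (Baliga et al., 2008). We know of no result that determines the unavoidable number of losses for a general class, or that decides whether this number is finite.

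In this paper, we determine this number for every class of finite VC-dimension. The only obstruction is a star whose petals are themselves stars of the opposite sign. The main step is to construct a learner from the absence of this obstruction. The learner is deterministic, and its bound on losses holds however the labeled points are selected. The matching lower bound holds even for randomized active learners that know the unlabeled distribution.

Section 2 gives the definitions. Section 3 constructs the learner, and Section 4 proves the lower bounds and the characterization. Section 5 studies concrete classes, and Section 6 concludes.

## 2. Preliminaries

Let $X$ be the example space, taken countable to avoid measurability issues. Let $\mathcal H\subseteq\{-1,1\}^X$ have finite VC-dimension $V\ge1$, let $c\in\mathcal H$ be the target, and let $\mathbb D$ be a distribution on $X$. The *version space* of a labeled set consists of the hypotheses consistent with it. For nonempty $F\subseteq\mathcal H$, let $\mathrm{DIS}(F)$ be the set of points on which two members of $F$ differ. Every other point has a label *forced* by $F$.

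We summarize a pair of classifiers $(h_1,h_2)$ by a *predictor* $g:X\to\{-1,1,*\}$, which gives their common label where they agree and $*$ on contention points. Every predictor arises from some pair, and a single classifier is a predictor that never takes the value $*$. Classifiers need not belong to $\mathcal H$. We write
$$\mathrm{err}(g)=\Pr_{x\sim\mathbb D}\big(g(x)\ne c(x)\big),$$
so contention counts as an error. Both classifiers see the same view until Corollary 2, which treats two different views.

A *learner* is a deterministic map from finite sequences of labeled examples to predictors. Its output on the first $n$ examples is $g_n$, and $g_0$ is its initial predictor. It has *rate* $r$ if $\mathbb E\,\mathrm{err}(g_n)\le r(n)$ on i.i.d. examples for all $\mathbb D$, $c$ and $n\geq 1$. It is a *PAC learner* if it has a rate tending to zero.

**Definition 1** *A learner* loses *$x$ at step $n$ if $g_{n-1}(x)=c(x)\neq g_n(x)$. Its* degradation number *is the supremum of the number of times it loses $x$, over all targets $c\in\mathcal H$, all sequences labeled by $c$, and all $x\in X$.*

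In this notation, the assumption of Wang and Zhou (2008) on an update from $g$ to $(h_1',h_2')$ is
$$\Pr\big(g(x)=c(x)\ne h_j'(x)\big)\le\lambda\Pr\big(g(x)=*\big)\qquad(j=1,2),\tag{1}$$
where $\lambda$ is the expansion constant divided by 16. We study its distribution-free form.

For any fixed $\lambda\geq0$, Eq. 1 holds almost surely at every step for all $\mathbb D$ and $c$ if and only if the degradation number is zero. One direction is immediate. For the other, suppose that $x$ is lost on some finite sequence. Let $\mathbb D$ put mass $1-\gamma$ on $x$ and spread $\gamma$ over that sequence. The sequence then has positive probability, and on it the left side of Eq. 1 is at least $1-\gamma$ for some $j$, while the right side is at most $\lambda\gamma$.

Let $[N]=\{1,\dots,N\}$, and let $\ell(u,v)$ be the length of the longest common prefix of strings $u$ and $v$.

**Definition 2** *A* nested star *of depth $k$, width $N\geq2$ and sign $\sigma\in\{-1,1\}$ consists of points $x_u\in X$ and hypotheses $f_v\in\mathcal H$, indexed by $u,v\in[N]^k$, such that*
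$$f_v(x_u)=\sigma(-1)^{\ell(u,v)}.\tag{2}$$
*It* opposes *a predictor $g$ if $g(x_u)\ne\sigma$ for every $u$. Let $\mathrm{sd}(\mathcal H,g)$ be the supremum of the $k\ge1$ such that nested stars of depth $k$ opposing $g$ exist for every width, or $0$ if there is no such $k$. The* star depth *$\mathrm{sd}(\mathcal H)$ is this quantity for $g\equiv *$.*

Depth one gives an ordinary star, so $\mathrm{sd}(\mathcal H)=0$ exactly when the star number is finite. Two further facts will be useful. The points $x_{u1}$ and hypotheses $f_{v2}$ form a nested star of depth $k-1$ with the same sign. Also, the points are distinct: if $\ell(u,u')=i<k$, then any $f_v$ with $\ell(u,v)=i+1$ separates $x_u$ from $x_{u'}$.

We use the minimax theorem for finite zero-sum games and the following standard bound (Blumer et al., 1989).

**Lemma 1** *There is an absolute constant $C$ such that, with probability at least $1-\delta$, every $h\in\mathcal H$ consistent with $n$ i.i.d. examples has $\mathrm{err}(h)\le C\big(V\ln(2n)+\ln\frac1\delta\big)/n$.*

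## 3. Learning with Bounded Degradation

We first work in rounds, with no assumption on how the labeled points are selected.

**Theorem 1** *Let $g_0$ be a predictor and $k\ge0$. Suppose that no nested star of depth $k+1$ and width $N$ opposes $g_0$. Then there is a deterministic rule mapping finite labeled sets $\mathcal L_1\subseteq\dots\subseteq\mathcal L_t$, with nonempty version spaces $F_1\supseteq\dots\supseteq F_t$, to a predictor $G_t$, such that the following hold with $G_0=g_0$.*

*(a) Outside $\mathrm{DIS}(F_t)$, $G_t$ gives the forced label.*

*(b) For each $x$, at most $k$ rounds $t$ have both $x\in\mathrm{DIS}(F_t)$ and $G_t(x)\ne G_{t-1}(x)$. No value ever changes to $*$.*

*(c) For every $c\in F_t$ and every distribution $\mathbb D$,*
$$\mathrm{err}(G_t)\le K_t\sup_{h\in F_t}\mathrm{err}(h),\qquad K_t=256(k+1)N^{2k+2}\,t^{k+2}.$$

As in Query-by-Committee (Freund et al., 1997), we use a committee of consistent hypotheses. Here its role is to decide when a prediction may change.

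Suppose for now that $X$ is finite, and fix a horizon $T$. A *chain* is a sequence $F_1\supseteq\dots\supseteq F_T$ of nonempty subsets of $\mathcal H$, and a *history* is a prefix of a chain. A *selector* $\omega$ assigns to each history $(F_1,\dots,F_t)$ a nonempty committee $C_t\subseteq F_t$ of size at most
$$W_t=32N^{2k+2}t^{k+2}.$$
Each selector defines predictors as in Table 1.

> **Input:** initial predictor $g_0^\omega=g_0$ and selector $\omega$
>
> **Process:** for $t=1,\dots,T$
>
> - Receive $F_t$ and form $C_t=\omega(F_1,\dots,F_t)$.
> - Wherever $C_t$ is unanimous, set $g_t^\omega(x)$ to its label.
> - Elsewhere, keep $g^\omega_t(x)=g^\omega_{t-1}(x)$.
>
> **Output:** $g_1^\omega,\dots,g_T^\omega$

*Table 1.* Revising predictions by unanimous vote

We say that $\omega$ *fails* on a chain and a point $x$ if the value at $x$ changes for the $(k+1)$-th time in a round $t$ with $x\in\mathrm{DIS}(F_t)$.

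**Lemma 2** *Under the assumption of Theorem 1, there is a distribution over selectors whose failure probability is at most $1/8$ for every chain and every point.*

**Proof.** There are finitely many selectors, chains and points. By the minimax theorem, it suffices to fix a joint distribution $P$ of a chain and a point $x$, and to find one selector that fails with $P$-probability at most $1/8$.

*Choosing the committees.* For a history of length $t$ with positive probability, let $\mu$ be the conditional law of $x$. Start $C_t$ with any member of $F_t$. While some $h\in F_t$ contradicts a unanimous vote of $C_t$ on a set of $\mu$-mass greater than $1/W_t$, add it to $C_t$. Each addition increases $\mu(\mathrm{DIS}(C_t))$ by more than $1/W_t$, so the process stops with $|C_t|\le W_t$. Every $h\in F_t$ then satisfies
$$P\big(\text{this history occurs, and $h$ contradicts a unanimous $C_t$ at $x$}\big)\le \frac{P(\text{this history})}{W_t}.\tag{3}$$
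On other histories choose the committee arbitrarily. Let $E$ be the event that this selector fails, and suppose that $P(E)>1/8$. We construct a forbidden nested star.

*Recording the changes.* On $E$, let $\tau_1<\dots<\tau_{k+1}$ be the rounds of the first $k+1$ changes at $x$, and let $y_i$ be the value adopted in round $\tau_i$. Then $y_1\ne g_0(x)$ and $y_i=y_1(-1)^{i-1}$. Since $x\in\mathrm{DIS}(F_{\tau_{k+1}})$, we can attach to each outcome in $E$ a hypothesis $f\in F_{\tau_{k+1}}$ with $f(x)=-y_{k+1}$. Put
$$Z_i=(y_1,\ \tau_1,\dots,\tau_i,\ F_1,\dots,F_{\tau_i})\qquad(1\le i\le k+1).$$
Note that $Z_{i+1}$ determines $Z_i$.

*Sampling a tree.* Label the $N$-ary tree of depth $k+1$ at random, using $P(\cdot\mid E)$ throughout. The root receives a sample of $Z_1$. For $i\le k$, the children of a node carrying $Z_i$ receive independent samples of $Z_{i+1}$ given that value. The children of a node carrying $Z_{k+1}$ receive independent complete outcomes given that value. Each leaf $u\in[N]^{k+1}$ thus has a point $x_u$ and a hypothesis $f_u$.

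Let $\sigma$ be the value of $y_1$ at the root. Then $g_0(x_u)\ne\sigma$ and $f_u(x_u)=\sigma(-1)^{k+1}$, which is Eq. 2 for $u=v$.

Now take $u\ne v$, and write $\ell(u,v)=i-1$. Their last common ancestor carries a value $z$ of $Z_i$. Given $z$, the two outcomes are independent, each with law $P(\cdot\mid E,Z_i=z)$. The value $z$ specifies $y_i$, the round $t=\tau_i$ and the history up to $t$. Moreover $f_v\in F_t$, because chains are nested. Therefore
$$\Pr\big(f_v(x_u)\ne y_i\big)\le\frac1{P(E)}\sum_z\ \max_{h\in F_t}P\big(E,\ Z_i=z,\ h(x)\ne y_i\big).$$
On the event $Z_i=z$, the committee $C_t$ is unanimous for $y_i$ at $x$, so Eq. 3 bounds each term. A history of length $t$ is the history of at most $2t^{i-1}\le2t^k$ values $z$. Hence
$$\Pr\big(f_v(x_u)\ne y_i\big)\le 8\sum_{t\ge1}\frac{2t^k}{W_t}=\frac{1}{2N^{2k+2}}\sum_{t\ge1}\frac1{t^2}<\frac1{N^{2k+2}}.$$
There are fewer than $N^{2k+2}$ ordered pairs $u\ne v$. With positive probability, Eq. 2 therefore holds for all pairs. This gives a nested star of depth $k+1$ and width $N$ opposing $g_0$, a contradiction. □

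It remains to remove both the randomness and the failure probability without adding a change.

**Proof of Theorem 1.** First let $X$ and $T$ be finite, and draw $\omega$ as in Lemma 2. Fix a chain and a point $x$. Let $b_t(\sigma,j)$ be the probability that, by round $t$, the value of $g^\omega$ at $x$ has changed at least $j$ times and the first change was to $\sigma$. This quantity depends only on $x$ and the history up to $t$, and it is nondecreasing in $t$. Put
$$\theta_j=\frac14-\frac{j-1}{8(k+1)}\qquad(1\le j\le k+1).$$
Define $G_t(x)$ by the first case that applies.

1. If $x\notin\mathrm{DIS}(F_t)$, output the forced label.
2. If $b_t(1,1)<1/4$ and $b_t(-1,1)<1/4$, output $g_0(x)$.
3. Otherwise let $\sigma$ be the sign for which $b_s(\sigma,1)$ reached $1/4$ in the earliest round $s$, preferring $+1$ in a tie. Let $j_t$ be the largest $j\le k+1$ with $b_t(\sigma,j)\ge\theta_j$, and output $\sigma(-1)^{j_t-1}$.

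Property (a) is immediate. Case 1 is permanent once entered, and Case 3 never returns to Case 2. During Case 3, $\sigma$ is fixed and $j_t$ is nondecreasing. Lemma 2 gives $b_t(\sigma,k+1)\le1/8<\theta_{k+1}$ in that case, so $j_t\le k$. This proves (b).

For (c), we show that in Cases 2 and 3,
$$\Pr_\omega\big(g^\omega_t(x)=G_t(x)\big)\ge\frac1{8(k+1)}.$$
In Case 2, the probability that no change has occurred exceeds $1/2$. In Case 3, the probability of exactly $j_t$ changes, the first of them to $\sigma$, is
$$b_t(\sigma,j_t)-b_t(\sigma,j_t+1)\geq\theta_{j_t}-\theta_{j_t+1}=\frac1{8(k+1)}.$$

Let $c\in F_t$. Case 1 is never wrong. If $g_t^\omega(x)\ne c(x)$, then $C_t$ is not unanimous for $c(x)$, so one of its members is wrong at $x$. Thus, for every $x$,
$$\mathbf 1[G_t(x)\ne c(x)]\le 8(k+1)\,\mathbb E_\omega\sum_{h\in C_t}\mathbf 1[h(x)\ne c(x)].\tag{4}$$
Integrating against $\mathbb D$ gives (c), since $8(k+1)W_t=K_t$.

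In general, exhaust $X$ by increasing finite sets $X_m$, and apply the construction to the restriction of $\mathcal H$ to $X_m$ with horizon $m$. There are countably many arguments $(\mathcal L_1,\dots,\mathcal L_t,x)$, so along a diagonal subsequence the output at each argument is eventually constant. Use these limiting values.

A violation of (a) or (b) would involve finitely many values, so both properties pass to the limit. For any finite $A\subseteq X$, summing Eq. 4 over $A$ for a large $m$ in the subsequence gives $\mathbb D(A\cap\{G_t\ne c\})\le K_t\sup_{h\in F_t}\mathrm{err}(h)$. Letting $A$ increase to $X$ proves (c). □

Part (c) holds for all distributions at once. In particular, it applies to the conditional distribution on a contention set, which is where co-testing uses Lemma 1. It also preserves exponential convergence: if a query strategy brings the error of every consistent hypothesis below $2^{-t}$ in $t$ rounds, then $G_t$ has error $O(t^{k+2}2^{-t})$. For random examples it gives the following.

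**Corollary 1** *If $k=\mathrm{sd}(\mathcal H,g_0)$ is finite, some learner with initial predictor $g_0$ is consistent with its data and has rate $O(\log^{k+3}(2n)/n)$, with a constant depending on $\mathcal H$ and $g_0$. If $g_0$ is a single classifier, so are all the outputs, and the degradation number is at most $\lceil k/2\rceil$. If $g_0\equiv*$, the degradation number is at most $\lfloor k/2\rfloor$.*

**Proof.** Theorem 1 applies for some $N$. Let $\mathcal L_t$ consist of the first $2^{t-1}$ examples. For $2^{t-1}\le n<2^t$, output $G_t$, overwritten by every label that the first $n$ examples force. Overwriting introduces no errors, so part (c) and Lemma 1 with $\delta=1/(2n)$ give the rate.

Once the label of $x$ is forced, the prediction is right forever. Before that, it changes at most $k$ times. Two consecutive changes cannot both be losses, which gives $\lceil k/2\rceil$. If $g_0\equiv*$, the first change is not a loss, which gives $\lfloor k/2\rfloor$. □

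## 4. The Degradation Number of a Hypothesis Class

For the lower bound we allow more than a learner. A *procedure* may be randomized, may know $\mathbb D$, and may adaptively query the label of any point in the support of $\mathbb D$. It outputs a predictor $g_n$ after $n$ queries, and its rate is defined as before, uniformly over $\mathbb D$ and $c$. It is *passive* if its queries are i.i.d. draws from $\mathbb D$.

**Theorem 2** *(a) Let $k$ be an integer with $1\le k\le\mathrm{sd}(\mathcal H,g)$, and let $0<\eta<1$. For every procedure with rate $r(n)\to0$, there are $\mathbb D$, $c$, $x$, a sign $\sigma\ne g(x)$ and times $0<n_0<\dots<n_k$ such that $c(x)=\sigma(-1)^k$ and, with probability at least $1-2(k+1)\eta$,*
$$g_{n_i}(x)=\sigma(-1)^i\qquad(i=0,\dots,k).$$

*(b) Let $\mathrm{sd}(\mathcal H)=\infty$, and let $R$ be a positive integer. Suppose a passive procedure has rate $r(m)\le R/m$ for all $m\le n$. Then, for some $\mathbb D$, $c$ and $x$, the expected number of times it loses $x$ in $n$ steps is at least $\frac34\lfloor k/2\rfloor$, where $k=\lfloor\ln n/\ln(1024R)\rfloor-1$.*

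**Proof.** Let $N_1,\dots,N_k\ge2$ be integers to be chosen, and put $P_i=N_1\cdots N_i$, with $P_0=1$. Take a nested star of depth $k$ and width $\max_iN_i$, opposing $g$ in part (a), and restrict its indices to $U=[N_1]\times\dots\times[N_k]$. Let $\sigma$ be its sign and $y_i=\sigma(-1)^i$. Let $\mathbb D$ be uniform on its points. Draw $v$ uniformly from $U$, and set $c=f_v$ and $x=x_v$. For a prefix $w$, let $B_w=\{x_u:u\text{ extends }w\}$.

Fix $i<k$ and a time $m$. Let $w$ be the prefix of $v$ of length $i$, and let $a=v_{i+1}$. Outside $B_{wa}$, the target agrees with the labeling $x_u\mapsto\sigma(-1)^{\ell(u,w)}$, which depends only on $w$. Run the procedure for $m$ queries on this labeling, with the same random bits as in the real run, and call the output $\tilde g$. On unrealizable answers, extend the procedure in any fixed way.

The two runs coincide unless the simulated run queries a point of $B_{wa}$. Given $w$, the simulated run is independent of $a$. So this event has probability $p\le m/N_{i+1}$, and $p\le m/P_{i+1}$ if the procedure is passive.

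Given $w$, the point $x$ is uniform on $B_w$ and independent of $\tilde g$. Hence
$$\Pr\big(g_m(x)\ne y_i\big)\le p+\mathbb E\,\mathbb D(\tilde g\ne y_i\mid B_w)\le2p+\mathbb E\,\mathbb D(g_m\ne y_i\mid B_w).$$
The block $B_w$ has mass $1/P_i$, and $c=y_i$ on $B_w\setminus B_{wa}$. It follows that
$$\Pr\big(g_m(x)\ne y_i\big)\le2p+\frac1{N_{i+1}}+P_i\,r(m).\tag{5}$$
For $i=k$, the point $x$ has mass $1/P_k$ and label $y_k$, so the same probability is at most $P_k\,r(m)$.

For (a), choose $n_0,N_1,n_1,\dots,N_k,n_k$ in this order, with the $n_i$ increasing, $P_i\,r(n_i)\le\eta$ and $N_{i+1}\ge(2n_i+1)/\eta$. Each of the $k+1$ equalities then fails with probability at most $2\eta$. Take a union bound and fix a value of $v$ that is no worse than the average.

For (b), we may assume $k\ge2$. Take every $N_i$ equal to $N=1024R$, and $n_i=16RN^i\le n$. Each equality then fails with probability at most $\frac1{32}+\frac1{1024}+\frac1{16}<\frac18$. There are $\lfloor k/2\rfloor$ indices $0\le i<k$ with $y_i=y_k$. For each of them, with probability at least $3/4$, the prediction at $x$ is right at time $n_i$ and wrong at time $n_{i+1}$. Sum over these indices and fix $v$. □

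We can now state the characterization.

**Theorem 3** *The least degradation number of a PAC learner for $\mathcal H$ is*
$$\big\lfloor\mathrm{sd}(\mathcal H)/2\big\rfloor.$$
*The least degradation number of a PAC learner that outputs single classifiers and starts from a given classifier $g$ is*
$$\big\lceil\mathrm{sd}(\mathcal H,g)/2\big\rceil.$$
*When finite, each value is attained with rate $\widetilde O(1/n)$.*

**Proof.** Corollary 1 gives the upper bounds. For the lower bounds, apply Theorem 2(a) with a small $\eta$ to each positive integer $k$ not exceeding the relevant depth. On some sequence, the predictions at $x$ pass through $\sigma,-\sigma,\dots,\sigma(-1)^k=c(x)$. This requires $\lfloor k/2\rfloor$ losses. If the learner starts from the classifier $g$, these values are preceded by $g(x)=-\sigma$, and $\lceil k/2\rceil$ losses are required. □

Theorems 2 and 3 give a dichotomy at rate $\widetilde O(1/n)$. Either a constant number of losses suffices forever, or $\Omega(\log n/\log\log n)$ losses are needed in the first $n$ steps. The second bound is tight. Retraining a consistent hypothesis only when the sample has grown by a logarithmic factor has rate $\widetilde O(1/n)$ and makes $O(\log n/\log\log n)$ updates.

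Now consider two different views $X_1,X_2$ with classes $\mathcal H_1,\mathcal H_2$. Examples are pairs $(x_1,x_2)$ with $c_1(x_1)=c_2(x_2)$, and a two-view learner outputs one classifier on each $X_j$. Errors and losses refer to the predictor of this pair.

**Corollary 2** *Suppose each $\mathcal H_j$ contains a nonconstant hypothesis. The least degradation number $\Lambda$ of a two-view PAC learner satisfies*
$$\max_{j=1,2}\big\lfloor\mathrm{sd}(\mathcal H_j)/2\big\rfloor\le\Lambda\le\sum_{j=1}^2\min_g\big\lceil\mathrm{sd}(\mathcal H_j,g)/2\big\rceil,$$
*where $g$ ranges over classifiers on $X_j$. In particular, $\Lambda$ is finite if and only if both star depths are finite. The lower bound holds even if the views are independent given the label.*

**Proof.** For the upper bound, use Corollary 1 in each view. Every loss of the pair is a loss in at least one view. Also $\mathrm{sd}(\mathcal H_j,g)\le\mathrm{sd}(\mathcal H_j)$.

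For the lower bound with $j=1$, fix $c_2\in\mathcal H_2$ and points $a_{-1},a_1$ with $c_2(a_y)=y$. Give each $x_1$ the second view $a_{c_1(x_1)}$, so that the views are independent given the label. The first classifier of a two-view learner with rate $r$ is then a single-view learner with rate $r$. Apply the construction of Theorem 2(a) to it.

In that construction the label $y_i$ has mass at least $1/(2P_i)$. So at time $n_i$ the second classifier is wrong at $a_{y_i}$ with probability at most $2P_i\,r(n_i)\le2\eta$. With probability at least $1-4(k+1)\eta$, the pair is therefore right on $(x,a_{y_k})$ at each time $n_i$ with $y_i=y_k$, and is not right at the other times $n_i$. This gives $\lfloor k/2\rfloor$ losses. The case $j=2$ is symmetric. □

Without a restriction on losses, every class of finite VC-dimension has a learner with rate $O(1/n)$ (Haussler et al., 1994). The next theorem shows that the overhead in Corollary 1 cannot be removed entirely.

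**Theorem 4** *There is a class with $V\le5$ that has a learner with degradation number zero and rate $O(\log^4(2n)/n)$, but for which every rate $r$ of a learner with degradation number zero satisfies*
$$\max_{m\le n}m\,r(m)=\Omega\Big(\frac{\log n}{\log\log n}\Big).$$

**Proof.** Let $X$ be the tree of finite strings of positive integers. A string lies *left of* an infinite string $v$ if it is not a prefix of $v$ and has the smaller entry at their first difference. Let $h_v(x)=1$ exactly when $x$ is a prefix of $v$ or the parent of $x$ lies left of $v$. The class consists of all $h_v$, together with the hypotheses $h_{v,e}$ obtained by changing the label of one nonempty prefix $e$ of $v$ to $-1$.

Suppose $v\le v'$ lexicographically. A hypothesis based on $v$ is positive while one based on $v'$ is negative on at most two points: the changed prefix of $v'$, and the shortest prefix of $v$ that is not a prefix of $v'$. So no two hypotheses differ on three points in each direction, which gives $V\le5$. It also excludes nested stars of depth 2 and width 4, where $f_{11}$ and $f_{21}$ would differ in this way. Thus $\mathrm{sd}(\mathcal H)\le1$, and Corollary 1 gives the learner.

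Now let a learner with degradation number zero have $r(m)\le R/m$ for $m\le n$, where $R$ is a positive integer. Put $b=200R$ and $s=\lfloor\ln n/(2\ln b)\rfloor$. We show that $R\ge s/12$, which implies the theorem. We may assume $s\ge1$.

Draw the entries of $v$ independently and uniformly from $[B]$, with $B$ large. Let $z_i$ be its prefix of length $i$, and let the target be $h_v$. The distribution is a mixture of:

- for each $i\in[s]$, a component of weight $b^{-i}$, uniform on the children $z_{i-1}a$ with $a\in[B]$;
- for each $i\in[s]$, an extra atom of weight $1/(4n)$ at $z_i$;
- the empty string, with the remaining weight.

Fix $i\in[s]$ and let $m=10Rb^i\le n$. The components after the $i$-th and the extra atoms have total weight at most $2b^{-i-1}$, since $s/n\le sb^{-2s}\le b^{-s-1}$. Modify the first $m$ examples by replacing draws from these parts with the empty string, and by labeling every draw from component $i$ with $-1$. The modified sample depends on $v$ only through $z_{i-1}$. It differs from the real sample with probability $p\le\frac1{10}+\frac mB$.

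All points of component $i$ except $z_i$ are negative. The comparison that gave Eq. 5 now yields, for large $B$,
$$\Pr\big(g_m(z_i)\ne-1\big)\le2p+\frac1B+\frac{b^iR}m\le\frac13.$$
Also, $z_i$ occurs among the first $n$ examples with probability at most $\frac14+\frac nB\le\frac13$.

So with probability at least $1/3$, we have $g_m(z_i)=-1$ and $z_i$ is unseen at time $n$. The sample is then also consistent with $h_{v,z_i}$, for which this prediction is right. The learner never loses an example under that target, so $g_n(z_i)=-1$. This is an error under the actual target $h_v$. Summing over $i$ gives $R/n\ge\mathbb E\,\mathrm{err}(g_n)\ge s/(12n)$. □

## 5. Case Study

In this section we compute the depth of some standard classes. Table 2 lists the resulting degradation numbers.

| Class | Pair of classifiers | Single classifier |
|---|---|---|
| Intersection-closed, finite VC-dimension | $0$ | $0$ |
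| Linear separators on a circle | $0$ | $1$ |
| Unions of at most $s$ intervals | $\lfloor s/2\rfloor$ | $\lfloor s/2\rfloor$ |
| Linear separators in the plane | $\infty$ | $\infty$ |

*Table 2.* Least degradation numbers of PAC learners on one view

**Intersection-closed classes.** In a star of sign $+1$ and width $N$, intersections of the hypotheses shatter $N-1$ points. Hence $\mathrm{sd}(\mathcal H,g)=0$ for $g\equiv-1$. This recovers the known behavior of the Closure algorithm.

**Unions of intervals.** Take $X=\mathbb Q$, and consider a nested star of depth $k$ and width 3. Its leftmost and rightmost points lie in at most two of the blocks $B_1,B_2,B_3$, so a third block lies strictly between them. Repeating this inside that block, we reach a leaf $v$ and $2k+1$ ordered points on which $f_v$ alternates, beginning with $\sigma$. This requires $k$ intervals if $\sigma=-1$, and $k+1$ if $\sigma=1$.

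Conversely, place the points of $[N]^s$ in lexicographic order. The function $u\mapsto\ell(u,v)$ first increases and then decreases, so Eq. 2 with $\sigma=-1$ needs at most $s$ intervals. Thus $\mathrm{sd}(\mathcal H)=s$, and $\mathrm{sd}(\mathcal H,g)\le s-1$ for $g\equiv-1$. In particular, every finite degradation number occurs.

**Linear separators on a circle.** This is the example of Dasgupta (2006) in which active learning saves no labels. We take a countable dense set of points on the circle. Cutting the circle gives functions on a line with at most two sign changes, so the argument above gives $\mathrm{sd}(\mathcal H)\le1$. Every finite set of points supports stars of both signs, and every classifier $g$ is constant on an infinite set. Hence $\mathrm{sd}(\mathcal H,g)=1$ for all $g$. A pair can thus guarantee Eq. 1, although no single classifier can avoid a loss.

**Linear separators in the plane.** We construct nested stars of every depth, width and sign in $\mathbb Q^2$. Tangent configurations with opposite labels also appear in the attack of Blum et al. (2021). Here they are nested recursively.

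Suppose points $(a_u,b_u)$ and lines $b=p_va+q_v$ form a nested star of depth $k$ and sign $-\sigma$, where the label is the sign of the nonzero number $b_u-p_va_u-q_v$. For $k=0$, one point and one line suffice. For $i,j\in[N]$ and a small rational $\rho>0$, take the points
$$x_{iu}=\big(i+\rho a_u,\ \ \sigma(i^2+2i\rho a_u)+\rho^2b_u\big),$$
and let $f_{jv}$ be given by the line
$$b=\sigma(2ja-j^2)+\rho p_v(a-j)+\rho^2q_v.$$
If $i=j$, the height of the point above the line is exactly $\rho^2(b_u-p_va_u-q_v)$, which has sign $\sigma(-1)^{1+\ell(u,v)}$. If $i\ne j$, the height tends to $\sigma(i-j)^2$ as $\rho\to0$. For small $\rho$ this is a nested star of depth $k+1$ and sign $\sigma$.

So the star depth is infinite, although the VC-dimension is three. The same follows for separators through the origin in dimension three or more. By Corollary 2, if one view uses such a class and the other contains a nonconstant hypothesis, no PAC learner guarantees Eq. 1, or even a bounded number of losses per example.

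## 6. Conclusion

Noise-free labels and a growing training set do not by themselves allow a learner to keep what it has learned. The star depth gives the exact number of losses that cannot be avoided, and when this number is finite it is attainable at a nearly optimal rate in $n$.

Our results concern guarantees for every distribution and every example. They do not rule out Eq. 1 for a particular distribution or with high probability. Our learners are improper, and we make no claim of computational efficiency. The corresponding characterization for proper learners, and the correct power of the logarithm between Corollary 1 and Theorem 4, remain open.
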